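\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
{\bf\LARGE The Computational Cost of the Sign of the Curvature in a Functional Single Index Model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In the functional single index model $Y=g(\int X\beta^0)+\epsilon$, the sign of $g''$ says whether a species gains or loses from a variable environment. Ye and Hooker found their estimate of $g''$ to be sensitive to starting values, and expected this to be specific to their estimator. We show that, in the worst case over designs and under standard complexity hypotheses, no fast estimator escapes the difficulty. Let $X$ be bounded, let the errors be Gaussian, let the smooth link be either convex or concave, and let truncation to $p$ basis functions change the index by at most $p^{-\lambda}$, where $\lambda>1/2$. Call the $L^2$ distance from the regression function to the single index functions of the opposite shape the margin. With unlimited computation, a margin of $n^{-1/4}$ is enough to find the sign. Under the non-uniform Gap Exponential Time Hypothesis, the smallest margin at which the sign can be found in time $T$ has exact order $(\log T)^{-2\lambda}$, for regularly growing budgets between a fixed power of $n$ and $\exp(n^{1/(56\lambda)})$. This order is attained by random starting values followed by convex programs. The lower bound needs only the links $\pm u^2/2+\text{constant}$ and index densities bounded by $\sqrt n$. If the densities are bounded by a large constant, polynomial time still cannot reach margin $n^{-1/6-\zeta}$ for any $\zeta>0$, unless $\mathrm{NP}=\mathrm{RP}$.
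\end{abstract}

\section{Introduction}
\subsection{Ecological Motivation}
Suppose that the growth $Y$ of a plant depends on a climate history $X(t)$ through
\begin{align}
Y=g\left(\int_0^1X(t)\beta^0(t)\,\mathrm{d}t\right)+\epsilon,\label{model}
\end{align}
with $g$ and $\beta^0$ unknown. By Jensen's inequality, variation in the climate raises mean growth if $g$ is convex and lowers it if $g$ is concave. This led \cite{yh} to study the estimation of $g''$. Their theory concerns the global minimizer of a nonconvex criterion. In their simulations $g$ was estimated reasonably well, but the estimate of $g''$ depended strongly on where the optimizer started. Their best remedy was to screen $1000$ random starting values. They left the optimization problem unanalyzed, and expected the trouble to be particular to the estimator.

We ask how far a curvature guarantee can be extended from global minimizers to estimators with a limited running time. We use the easiest version of the ecological question: the link is known to be either convex or concave, and only one bit is wanted. Some separation is needed, because one distribution can have both a convex and a concave representation. We therefore define the \emph{margin} $\Delta$ as the $L^2$ distance from the regression function to the single index functions of the opposite shape.

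Assume that $X$ is bounded, that the errors are Gaussian, that the link is smooth, and that truncating the basis expansion after $p$ terms changes the index by at most $p^{-\lambda}$, with $\lambda>1/2$. Our results are as follows.
\begin{enumerate}
\item With unlimited time, least squares finds the sign at a margin smaller than $n^{-1/4}$ (Theorem~\ref{thm:ls}).
\item With $R\to\infty$ random starting values, each followed by polynomially many convex programs, the sign is found at a margin of order $(\log R)^{-2\lambda}+n^{-1/28}$ (Theorem~\ref{thm:starts}).
\item Under the non-uniform Gap Exponential Time Hypothesis (Gap-ETH), no procedure with running time $T$ finds the sign at a small multiple of $(\log T)^{-2\lambda}$, with any fixed advantage over guessing. Random starts are therefore optimal up to a constant factor in the margin, for regularly growing budgets between a fixed power of $n$ and $\exp(n^{1/(56\lambda)})$ (Theorem~\ref{thm:main}). The hard models have quadratic links and index densities bounded by $\sqrt n$.
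\item A gap remains when the index densities are bounded by a large constant. If $\mathrm{NP}\ne\mathrm{RP}$, polynomial time cannot reach margin $n^{-1/6-\zeta}$ for any $\zeta>0$ (Theorem~\ref{thm:np}).
\end{enumerate}
Under the same form of Gap-ETH we also obtain classes on which the curvature risk of \cite{yh} tends to zero for a global minimizer, while no polynomial time estimator improves asymptotically on $\hat g''\equiv0$ in the worst case (Corollary~\ref{cor:risk}). The regression function itself can be estimated in polynomial time at a polynomial rate (Lemma~\ref{lem:pilot}). Thus the contrast between $g$ and $g''$ in their simulations has a counterpart that holds for all algorithms.

\subsection{Previous Results}
\subsubsection{Single Index Model}
For monotone Lipschitz links, \cite{ks} and \cite{kkks} gave polynomial time algorithms that work for every bounded design. \cite{kalai} did so for Lipschitz regression functions whose level sets are halfspaces. Our pilot estimate applies Kalai's idea to quadratic features, in the boosting form described by \cite{gh}, and we claim no novelty for it. For convex links in finite dimension, \cite{kps} established rates and efficiency for a global least squares estimator.

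Computational lower bounds for Gaussian designs rest on periodic links \citep{szb} or on links that are orthogonal to low degree polynomials \citep{dplb}. They do not cover our question, since a convex link that is not affine has a nonzero second Hermite coefficient.

For arbitrary designs, the closest result we know is that of \cite{gkmr}. They consider bounded networks with $k\ge2$ rectified linear units and data that such a network fits exactly. A fit with squared error $\varepsilon$ can be found in time $2^{\tilde O(1/\varepsilon)}$, and under Gap-ETH it cannot be found in time $2^{o(1/\varepsilon)}$. That lower bound, like those of \cite{br} for threshold networks and \cite{ycs} for mixed regression, concerns finding a fit of a prescribed form or deciding whether one exists. In our problem a fit always exists and need not be produced. The margin must also hold against every link of the opposite shape, and the upper bound must handle an unknown link.

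Encoding Boolean constraints in the design is an idea we take from these papers. To deal with the promise that one of the two answers is correct, we use the tournament argument of \cite{ko}, in its minimax form, and the self-reduction of \cite{esy}.

\subsubsection{Functional Single Index Model}
\cite{chm} proved polynomial prediction rates in (\ref{model}), and \cite{bms} gave rates for the direction when $X$ is Gaussian. \cite{yh} state the rate $h_n^4+1/(nh_n^4)$ for the mean squared error of $\hat g''$. We do not use this rate. It cannot hold uniformly over links with Lipschitz $g''$: it equals $n^{-3/7}$ at $h_n=n^{-1/7}$, whereas the minimax rate with a known index is $n^{-2/7}$ \citep{stone}. \cite{yhe} test the Jensen effect directly, and speculate that the instability of $\hat g''$ comes from many good fits with different curvatures. We know of no earlier computational lower bound for the sign of the curvature.

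\section{Estimation Procedure}\label{sec:proc}
We observe $n$ independent copies of $(X,Y)$ from (\ref{model}). In a known orthonormal basis, write $X=\sum_jc_j\phi_j$ and $\beta=\sum_jb_j\phi_j$. Let $u=\int X\beta^0$ and $m(X)=g(u)$. The \emph{sign} of a model $P$ is $+$ if $g$ is convex and $-$ if $g$ is concave. Its margin is
\begin{align}
\Delta(P)=\inf_{f,\beta}\left\|m-f\left(\int X\beta\right)\right\|_P,\nonumber
\end{align}
where $\|\cdot\|_P$ is the $L^2$ norm under the law of $X$. The infimum is over all $\beta\in L^2[0,1]$ and all $f:\R\to\R$ that are concave if $g$ is convex, or convex if $g$ is concave. When $\Delta(P)>0$, the sign is determined by the law of $(X,Y)$.

The idea of the procedure is that fitting a convex link is a convex problem once we know on which side of the minimum each observation lies. A starting value is used only to guess these sides. Let $q=\lceil n^{1/(6\lambda)}\rceil$, $x_i=(c_{i1},\dots,c_{iq})$ and $n'=\lfloor n/2\rfloor$, and let $\|\cdot\|_n$ be the empirical norm on the observations $i\le n'$.

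\begin{enumerate}
\item \emph{Pilot.} From the observations $i>n'$, compute the estimate $\hat m$ of Lemma~\ref{lem:pilot}. It takes values in $[-1,1]$ and is not itself a single index function.

\item \emph{Starting values.} Given $R$, let $p$ be the largest power of two with $4^{(\lambda+1)p}\le\sqrt R$, or $p=1$ if there is none. For $0\le k\le\log_2p$, let $I_k$ be the set of integers in $(2^{k-1},2^k]$, let $D_k=2^{1+\lambda-k\lambda}$, and put
\begin{align}
\cK_k=\Big\{b\in\R^{I_k}:\ \|b\|\le1,\ \max_{i\le n'}\Big|\sum_{j\in I_k}c_{ij}b_j\Big|\le D_k\Big\}.\nonumber
\end{align}
A start $\tilde b\in\R^p$ has independent blocks, uniform on the sets $\cK_k$. Draw $R$ starts, and for each compute $\tilde u_i=\sum_{j\le p}c_{ij}\tilde b_j$.

\item \emph{Local fits.} For each start, consider the at most $n'+1$ ways of setting $s_i=+$ when $\tilde u_i$ exceeds a threshold and $s_i=-$ otherwise. For each of these, each $\gamma=1/G$ with $G\in\{1,\dots,n\}$, and each integer $k_0\in[-G,G]$, solve the following program.

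The unknowns are $b\in\R^q$ with $\|b\|\le1$, and $l_k,r_k\in[-6,6]$ for $k_0\le k\le G+3$. They represent the intervals $[l_k,r_k]$ on which the link is at most $k\gamma$. We require that $l_{k_0}\le r_{k_0}$, and that the increments $r_{k+1}-r_k$ and $l_k-l_{k+1}$ be at least $\gamma$ and nonincreasing in $k$. With $k_i=\lceil\hat m(X_i)/\gamma\rceil$, put
\begin{align}
W_i=\begin{cases}
[l_{k_0+3},r_{k_0+3}], & k_i\le k_0+2,\\
[r_{k_i-2},r_{k_i+1}], & k_i\ge k_0+3,\ s_i=+,\\
[l_{k_i+1},l_{k_i-2}], & k_i\ge k_0+3,\ s_i=-.
\end{cases}\nonumber
\end{align}
Minimize, to within $1/n$, the average over $i\le n'$ of $d_i=\mathrm{dist}(\ip{x_i}{b},W_i)$. Each $d_i$ is a maximum of three linear functions of the unknowns, so the program is convex.

Let $\hat g$ interpolate the points $(l_k,k\gamma)$ and $(r_k,k\gamma)$ linearly, with slope $-1$ to the left of them and $+1$ to the right. It is convex and $1$-Lipschitz, and $|\hat g|\le8$ on $[-1,1]$. The function $\hat g(\ip{x}{b})$ is a \emph{convex candidate}. Concave candidates are obtained by applying this step to $-\hat m$ and negating the results.

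\item \emph{Decision.} Report the sign of the candidate closest to $\hat m$ in $\|\cdot\|_n$.
\end{enumerate}

\section{Assumptions}
Fix a rational $\lambda>1/2$. Constants $c$ and $C$ may change from line to line and depend only on $\lambda$ unless we say otherwise.
\begin{enumerate}
\item $\|X\|\le1$ almost surely, $\|\beta^0\|=1$, and $\epsilon\sim\mathrm{N}(0,1)$ is independent of $X$.
\item On $[-1,1]$, the link is convex or concave, $|g|,|g'|,|g''|\le1$, and $g''$ is $1$-Lipschitz.
\item Almost surely, $|\sum_{j>p}c_jb_j^0|\le p^{-\lambda}$ for all $p\ge1$.
\item Let $\cB=\{\beta:\|\beta\|=1,\ |b_j|\le j^{-\lambda}\text{ for all }j\}$. Then $\beta^0\in\cB$, $\sum_j|c_j|\le1$ almost surely, and $\E c_j=0$. For every $\beta\in\cB$, the variable $\int X\beta$ has a density bounded by $L$.
\end{enumerate}
Assumption 3 is the truncation condition of \cite{yh}, with the same exponent $\lambda$. Assumption 4 implies it for all $\beta\in\cB$, and adds their centering and density conditions. A set such as $\cB$ is needed there, because $c_j\to0$ rules out a density bound over the whole unit sphere.

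Our upper bounds hold on the class $\cM$ of models satisfying Assumptions 1--3. Our lower bounds hold on the subclass $\cQ(L)$ of models that also satisfy Assumption 4 and have $g(u)=\pm u^2/2+\text{constant}$.

A \emph{procedure} is a randomized Turing machine that is given $n$ and its time budget $T_n$, and reads the binary expansions of the $c_{ij}$ and $Y_i$. In time $T_n$ it can read at most the first $T_n$ digits of any number. A budget is \emph{regular} if $n\le T_n\le T_{n+1}\le T_n^2$ for all large $n$. A procedure \emph{decides the sign at margin $\Delta_n$ with advantage $\alpha$} on a class if, for all large $n$, it is correct with probability at least $1/2+\alpha$ under every $P$ in the class with $\Delta(P)\ge\Delta_n$. The class may depend on $n$. The procedure of Section~\ref{sec:proc} needs only $O(n)$ digits of each number. We suppress the resulting exponentially small errors in its analysis.

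The sharp lower bound uses the following hypothesis of \cite{dinur} and \cite{mr}. Its non-uniform version is also used by \cite{bpt}, among others.

\medskip\noindent\textbf{Non-uniform Gap-ETH.} \emph{There are constants $\delta_0,\varrho_0>0$ and an integer $D$ for which no family of circuits of size $2^{\delta_0N}$ does the following for all large $N$. Given a 3-CNF formula with $N$ variables and at most $DN$ clauses, it accepts if the formula is satisfiable, and rejects if every assignment violates at least a fraction $\varrho_0$ of the clauses.}

\section{Convergence Rates}
\subsection{Unlimited Computing Time}
We begin with a benchmark, proved by a standard argument. Let
\begin{align}
\varepsilon_n=n^{-3/7}+\left(\frac{\log n}{n}\right)^{\lambda/(2\lambda+1)}.\nonumber
\end{align}
Since $\lambda>1/2$, we have $\varepsilon_n=o(n^{-1/4})$.

\begin{theorem}\label{thm:ls}
A global least squares fit over a finite sieve finds the sign with probability tending to one, uniformly over $P\in\cM$ with $\Delta(P)\ge C\varepsilon_n$.
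\end{theorem}
\begin{proof}
Let $p=\lceil(n/\log n)^{1/(2\lambda+1)}\rceil$. Take $\varepsilon_n$-nets, in the supremum norm, of the convex and of the concave links allowed by Assumption 2. Compose their elements with an $\varepsilon_n$-net of the unit ball of $\R^p$, acting on the first $p$ scores. By Appendix~\ref{app:tools}, the resulting set $\mathcal F$ has
\begin{align}
\log|\mathcal F|\le C(\varepsilon_n^{-1/3}+p\log n)\le Cn\varepsilon_n^2.\nonumber
\end{align}
For $f\in\mathcal F$, let $V_f=(Y-f)^2-(Y-m)^2$, with sample mean $\bar V_f$. Some $f_0\in\mathcal F$ has $|f_0-m|\le3\varepsilon_n$ almost surely. By Chebyshev's inequality, $\bar V_{f_0}\le10\varepsilon_n^2$ with probability tending to one.

Since $|m-f|\le2$, we have $\E e^{-V_f/4}=\E e^{-(m-f)^2/8}\le1-\|m-f\|_P^2/16$. For $f$ of the wrong shape, Markov's inequality gives $\mathrm P(\bar V_f\le\Delta^2/8)\le e^{-n\Delta^2/32}$. If $\Delta/\varepsilon_n$ exceeds a large constant, a union bound shows that all these $f$ lose to $f_0$ with probability tending to one.
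\end{proof}

\subsection{Random Starting Values}
\begin{lemma}\label{lem:start}
Under Assumptions 1 and 3, conditionally on the data, one start satisfies
\begin{align}
\max_{i\le n'}|\tilde u_i-u_i|\le\delta,\qquad\text{where }\delta=(2^{3+\lambda}+1)p^{-\lambda},\label{close}
\end{align}
with probability at least $4^{-(\lambda+1)p}$.
\end{lemma}
\begin{proof}
The $k$th block $b^{(k)}$ of $\beta^0$ lies in $\cK_k$. For $k=0$ this follows from $|c_1b_1^0|\le1$, and for $k\ge1$ from subtracting two tails in Assumption 3.

Put $l=\log_2p-k$ and $t_k=2^{-(\lambda+1)l}$. The set $(1-t_k)b^{(k)}+t_k\cK_k$ lies in $\cK_k$ and has relative volume $t_k^{|I_k|}$. If the $k$th block of the start falls in this set, its contribution to each $|\tilde u_i-u_i|$ is at most $2t_kD_k=2^{2+\lambda}p^{-\lambda}2^{-l}$. Summing over $l$ and adding the tail $p^{-\lambda}$ gives (\ref{close}). Since $|I_k|\le p2^{-l}$ and $\sum_ll2^{-l}=2$, all the blocks fall in these sets with probability at least $2^{-2(\lambda+1)p}$.
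\end{proof}

\begin{theorem}\label{thm:starts}
Let $R=R_n\to\infty$ with $\log R\le n$. The procedure of Section~\ref{sec:proc} runs in time $Rn^C$. It finds the sign with probability tending to one, uniformly over $P\in\cM$ with
\begin{align}
\Delta(P)\ge C\left\{(\log R)^{-2\lambda}+n^{-1/28}\right\}.\nonumber
\end{align}
Over the models in $\cM$ with a monotone link, one start and $\Delta(P)\ge Cn^{-1/28}$ suffice.
\end{theorem}
\begin{proof}
By Appendix~\ref{app:tools}, each start can be drawn to within total variation $1/R$, and each program can be solved, in time polynomial in $n$. There are polynomially many programs per start. This gives the running time.

The following three events have probability tending to one, uniformly over $\cM$. First, some start satisfies (\ref{close}), since by Lemma~\ref{lem:start} each does so with probability at least $R^{-1/2}-R^{-1}$. Second, $\|\hat m-m\|_n^2\le n^{-1/7}$, by Lemma~\ref{lem:pilot} and Markov's inequality. Third,
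\begin{align}
\left|\|f-m\|_n^2-\|f-m\|_P^2\right|\le n^{-1/4}\label{uniform}
\end{align}
for all $f=f_1(\ip{x}{b})$ with $b$ in the unit ball of $\R^q$ and $f_1$ $1$-Lipschitz and bounded by $8$ on $[-1,1]$. Indeed, $q\le2n^{1/3}$, so these functions have an $n^{-1/3}$-net in the supremum norm with logarithmic size $O(n^{1/3}\log n)$. Hoeffding's inequality and a union bound then give (\ref{uniform}).

Let $\gamma_0=\max(\delta^2,n^{-1/28})$. On these events, Lemma~\ref{lem:local} provides a candidate within $C\gamma_0$ of $m$ in $\|\cdot\|_n$. The selected candidate $\hat f$ therefore satisfies $\|\hat f-m\|_n\le C\gamma_0+2\|\hat m-m\|_n\le C\gamma_0$. By (\ref{uniform}), $\|\hat f-m\|_P\le C\gamma_0$. If $\Delta(P)$ is larger than this, $\hat f$ cannot have the wrong shape. Finally, $p\asymp\log R$, so $\delta^2\asymp(\log R)^{-2\lambda}$. For a monotone link, Lemma~\ref{lem:local} applies to any start with $\gamma_0=n^{-1/28}$.
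\end{proof}

\subsection{A Family of Hard Models}
The construction rests on the identity $U^2-\frac12=\frac12-V^2$ on the circle $U^2+V^2=1$. A response that is convex in $U$ is then also concave in $V$. We hide one Boolean formula near the minimum of the first parabola and another near the maximum of the second. Each parabola is a valid single index fit when its own formula is satisfiable.

A \emph{not-all-equal clause} is a triple $(\ell_1,\ell_2,\ell_3)$ of signed coordinate vectors in $\R^p$. An assignment $y\in\{\pm1\}^p$ satisfies it if the three numbers $\ip{\ell_k}{y}$ are not all equal. The \emph{vectors of the clause} are the eight vectors $\pm\ell_1,\pm\ell_2,\pm\ell_3,\pm(\ell_1+\ell_2+\ell_3)$. If $y$ satisfies the clause, then $|\ip{v}{y}|=1$ for each of them. A formula is a nonempty list of clauses.

Choose an integer $J\ge2$ with $\sum_{j>J}j^{-2\lambda}\le1/2$ and a rational $\theta\in(0,(J+1)^{-\lambda}]$. Put
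\begin{align}
d=\frac1{2J},\qquad a=\frac{\theta d}4,\qquad\kappa=\frac1{J+4+1/\theta}.\nonumber
\end{align}
Every $\beta\in\cB$ has $|b_j|\ge d$ for some $j\le J$. Let
\begin{align}
p>J,\qquad0<\tau\le(3p)^{-\lambda},\qquad0<\eta\le\tau^2/18,\qquad0<w\le1/2,\nonumber
\end{align}
and put $\rho=\sqrt{1-\tau^2}$. For $A,B\in\R$ and $v,v'\in\R^p$, define
\begin{align}
z(A,B;v,v')=\left(\frac{A-B}2,\,0,\dots,0,\,\frac{A+B}{2\theta},\,v,\,v'\right)\in\R^{J+1}\times\R^p\times\R^p.\nonumber
\end{align}
Let $\Phi_+$ and $\Phi_-$ be two formulas in $p$ variables. Each clause gives a list of $18$ points with labels $M$, where $v$ runs over the vectors of the clause:
\begin{align}
\begin{array}{lllll}
\text{clause of }\Phi_+: & z(0,\pm1;0,0), & M=-\frac12; &\quad z(0,\pm\rho;v,0), & M=-\frac12+\tau^2;\\[1ex]
\text{clause of }\Phi_-: & z(\pm1,0;0,0), & M=\frac12; &\quad z(\pm\rho,0;0,v), & M=\frac12-\tau^2.
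\end{array}\nonumber
\end{align}
Draw a pair $(Z,M)$ as follows.
\begin{itemize}
\item \emph{The arc, with probability $1-w$.} Let $S_1,\dots,S_J$ be independent and uniform on $[-a,a]$, and let $S_0=(1/2-S_1^2)^{1/2}$. Put $Z=\pm(S_1,\dots,S_J,S_0/\theta,0,0)$ with a random sign, and $M=2S_0S_1$.
\item \emph{The clauses, with probability $w$.} Choose one of the two formulas, one of its clauses, and one point $z$ of that clause's list, each uniformly. Let $M$ be its label. Put $Z=z+\eta\xi$, where $\xi$ is independent and uniform on $[-1,1]^J$ and is added to the first $J$ coordinates.
\end{itemize}
Finally, let $X=\kappa\sum_jZ_j\phi_j$, $\nu^2=1+\theta^2+p\tau^2$ and $h=\kappa^2/(2\nu^2)$. Then $1\le\nu^2\le2$ and $\kappa^2/4\le h\le1/2$. None of these definitions uses an assignment.

\begin{lemma}\label{lem:model}
Suppose that $\Phi_s$ is satisfiable, where $s\in\{+,-\}$. There is a model of sign $s$ with this law of $X$ that belongs to $\cQ(L)$ whenever $L\ge(1+w/\eta)/(a\kappa d)$. Its regression function satisfies $m=hM$ on the arc and $|m-hM|\le3h\eta$ on the clauses.
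\end{lemma}
\begin{proof}
Let $y$ satisfy $\Phi_s$, and define
\begin{align}
\omega_+=(1,0,\dots,0,\theta,\tau y,0),\qquad\omega_-=(-1,0,\dots,0,\theta,0,\tau y).\nonumber
\end{align}
Take $\beta^0$ with coefficient vector $\omega_s/\nu$, and $g(u)=s(u^2-h)/2$. Since $J+1+2p\le3p$, we have $\beta^0\in\cB$. The regression function is $m=sh(\ip{Z}{\omega_s}^2-1/2)$.

On the arc, $\ip{Z}{\omega_s}^2=(S_0+sS_1)^2=1/2+2sS_0S_1$, so $m=hM$. For the clause points,
\begin{align}
\ip{z(A,B;v,v')}{\omega_+}=A+\tau\ip{v}{y},\qquad\ip{z(A,B;v,v')}{\omega_-}=B+\tau\ip{v'}{y}.\nonumber
\end{align}
In all four cases of the list, this gives $s(\ip{z}{\omega_s}^2-1/2)=M$ and $|\ip{z}{\omega_s}|\le1$. Adding $\eta\xi$ changes the inner product by at most $\eta$, and its square by at most $3\eta$.

The law of $Z$ is symmetric and $\sum_j|Z_j|\le1/\kappa$. It remains to bound the densities. Fix $\beta\in\cB$ and $j\le J$ with $|b_j|\ge d$. On the arc, the derivative of $\sum_{k\le J}b_kS_k+b_{J+1}S_0/\theta$ in $S_j$ equals $b_j$ if $j\ge2$. If $j=1$, it differs from $b_1$ by at most $|S_1|/(\theta S_0)\le2a/\theta=d/2$. Given the other variables, $\int X\beta$ is therefore monotone in $S_j$, with density at most $1/(a\kappa d)$. On the clauses, the variable $\xi_j$ makes the conditional density at most $1/(2\eta\kappa d)$. Mixing the two parts gives the stated bound.
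\end{proof}

\begin{lemma}\label{lem:margin}
In Lemma~\ref{lem:model}, suppose also that every assignment violates at least a fraction $\varrho$ of the clauses of the other formula. Then $\Delta\ge h\tau^2\sqrt{w\varrho}/36$.
\end{lemma}
\begin{proof}
We treat $s=+$. The other case follows by negating the labels and exchanging $(A,v)$ with $(B,v')$.

Let $f$ be any concave function, and let $b$ hold the first $J+1+2p$ coefficients of any $\beta$. Condition on $\xi$. On the clause points, $f(\int X\beta)/h=F(\ip{z}{b})$ for a concave function $F$ that is the same for all points. Let $b'$ be the last $p$ coordinates of $b$. Let $y$ be their signs, taking $+1$ at zero, and let $A_0=|\ip{z(1,0;0,0)}{b}|$.

Consider a clause of $\Phi_-$ that $y$ violates. The three numbers $\ip{\ell_k}{b'}$ are all nonnegative or all nonpositive. Hence
\begin{align}
t'=|\ip{\ell_1+\ell_2+\ell_3}{b'}|\ge3t,\qquad\text{where }t=\min_k|\ip{\ell_k}{b'}|.\nonumber
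\end{align}
On the list of this clause, $\ip{z}{b}$ takes the values $\pm A_0$, with label $1/2$. It also takes the values $t_1=t-\rho A_0$ and $t_2=t'+\rho A_0$, with label $1/2-\tau^2$.

Suppose that $F$ misses each of these four labels by less than $\tau^2/3$. By concavity, $F>1/2-\tau^2/3$ on $[-A_0,A_0]$. On the other hand, $F(t_1)<1/2-2\tau^2/3$ and $t_1\ge-A_0$. It follows that $t_1>A_0\ge0$. Since $t_2\ge3t\ge3t_1$, we can write $t_1=\vartheta t_2$ with $0<\vartheta\le1/3$. Then
\begin{align}
F(t_1)\ge(1-\vartheta)F(0)+\vartheta F(t_2)>\frac12-\frac{\tau^2}3-\vartheta\tau^2\ge\frac12-\frac{2\tau^2}3,\nonumber
\end{align}
which is a contradiction.

So at one or more of the $18$ points of each violated clause, $|f(\int X\beta)-m|\ge h(\tau^2/3-3\eta)\ge h\tau^2/6$. For every $\xi$, these points have total probability at least $w\varrho/36$. Averaging the squared error proves the lemma.
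\end{proof}

Let $L_0=\lceil2/(a\kappa d)\rceil$, and define
\begin{align}
\psi_n(L)=\min\left\{1,\left(L^2/n\right)^{1/6}\right\}.\nonumber
\end{align}

\begin{lemma}\label{lem:sim}
Fix $\alpha\in(0,1/2)$. There are $c,C>0$, depending on $\lambda$ and $\alpha$, with the following property. Let $L\ge L_0$, $p>J$ and $T\ge n$, with $n$ large, and let $\tau$ be a rational with $Cn^{-1/6}\le\tau\le(3p)^{-\lambda}$. From any two formulas $\Phi_+,\Phi_-$ in $p$ variables, one can generate $n$ observations to $T$ digits, in time polynomial in $T$, $p$ and the input length.

If $\Phi_s$ is satisfiable and every assignment violates at least a fraction $\varrho$ of the clauses of the other formula, these data are within total variation $\alpha/2$ of a sample from some $P\in\cQ(L)$ with sign $s$ and
\begin{align}
\Delta(P)\ge c\sqrt\varrho\,\psi_n(L)\,\tau^2.\nonumber
\end{align}
\end{lemma}
\begin{proof}
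For a small constant $w_0$, choose powers of two $w$ and $\eta$ with
\begin{align}
\frac{w_0}2\psi_n(L)^2\le w\le w_0\psi_n(L)^2,\qquad\frac\alpha{8\sqrt{nw}}\le\eta\le\frac\alpha{4\sqrt{nw}}.\nonumber
\end{align}
Then $w/\eta\le8w_0^{3/2}L/\alpha\le L/L_0$ if $w_0$ is small enough, so the density condition of Lemma~\ref{lem:model} holds. Also $w\ge w_0n^{-1/3}/2$, so $\eta=O(n^{-1/3})$ and $\eta\le\tau^2/18$ if $C$ is large enough. Lemma~\ref{lem:margin} gives the margin.

Generate independent pairs $(X_i,hM_i+\epsilon_i)$. By Lemma~\ref{lem:model}, their Kullback--Leibler divergence from a sample of $P$ is at most $nw(3h\eta)^2/2$. By Pinsker's inequality, the total variation distance is at most $\eta\sqrt{nw}\le\alpha/4$.

It remains to produce the digits. Given the discrete choices, some of the numbers are rational or rational multiples of $\rho$, and their digits can be computed exactly. Each of the others is a Gaussian variable, an affine function of a uniform variable, or a multiple of $S_0$. Such a number falls in any interval of length $t\le1$ with probability $O(\sqrt t/\eta)$. Simulating it to $O(T)$ digits therefore determines its first $T$ digits, except with probability $2^{-T}$. The additional total variation error is at most $\alpha/4$ for large $n$.
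\end{proof}

\subsection{Main Theorem}
We use a standard conversion of 3-CNF formulas. Add one global variable $y_0$. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by the not-all-equal clauses $(\ell_1,\ell_2,y')$ and $(\neg y',\ell_3,y_0)$, where $y'$ is a new variable. Negating an assignment does not affect not-all-equal clauses, so we may take $y_0$ to be false. The two new clauses can then be satisfied by a choice of $y'$ exactly when the original clause is satisfied. The conversion thus preserves satisfiability, and at worst halves the fraction of clauses that must be violated.

\begin{theorem}\label{thm:main}
Assume non-uniform Gap-ETH, and fix $\alpha\in(0,1/2)$. There is $c>0$, depending only on $\lambda$, $\alpha$ and the constants of that hypothesis, such that the following holds for every regular budget $T_n$.
\begin{enumerate}
\item[(a)] Let $\log T_n=o(n^{1/(6\lambda)})$ and $L_n\ge L_0$. No procedure with running time $T_n$ decides the sign on $\cQ(L_n)$, with advantage $\alpha$, at margin
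\begin{align}
c\,\psi_n(L_n)\,(\log T_n)^{-2\lambda}.\nonumber
\end{align}
\item[(b)] Let $n^{C}\le T_n\le\exp(n^{1/(56\lambda)})$. On both $\cM$ and $\cQ(\sqrt n)$, the sign can be decided in time $T_n$ with advantage $\alpha$ at margin $C(\log T_n)^{-2\lambda}$, and cannot be at margin $c(\log T_n)^{-2\lambda}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that a procedure contradicts (a). We construct circuits that contradict the hypothesis.

Let $\delta_1>0$ be a small constant, fixed below. For large $N$, let $n$ be the largest integer with $\log_2T_n\le\delta_1N$. By regularity, $\log_2T_n>\delta_1N/2$. After conversion, a formula with $N$ variables and at most $DN$ clauses uses at most $p=(D+2)N$ variables. Let $\tau$ be the largest power of two not exceeding $(3p)^{-\lambda}$. Then $\tau\asymp(\log T_n)^{-\lambda}$ and $\tau n^{1/6}\to\infty$. Hence Lemma~\ref{lem:sim} applies with $\varrho=\varrho_0/2$. If $c$ is small enough, the margin it provides is at least the margin in (a).

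For 3-CNF formulas $F$ and $F'$ of this size, take $\Phi_+$ and $\Phi_-$ to be their conversions, and run the procedure on the generated data. Let $\Pi(F,F')$ be the probability that it reports $+$, and put
\begin{align}
\Gamma(F,F')=\Pi(F,F')-\Pi(F',F).\nonumber
\end{align}
Call $F$ \emph{far} if every assignment violates at least a fraction $\varrho_0$ of its clauses. If $F$ is far and $F'$ is satisfiable, Lemma~\ref{lem:sim} gives $\Pi(F,F')\le1/2-\alpha/2$ and $\Pi(F',F)\ge1/2+\alpha/2$. Therefore $\Gamma(F,F')\le-\alpha$.

We know nothing about the procedure when both formulas are satisfiable. However, $\Gamma$ is antisymmetric, so the zero-sum game with payoff $\Gamma$ on the finite set of satisfiable formulas has value zero. By the minimax theorem, there is a distribution $\pi$ on satisfiable formulas such that
\begin{align}
\E_{F'\sim\pi}\Gamma(F,F')\ge0\ \text{ for all satisfiable }F,\qquad\E_{F'\sim\pi}\Gamma(F,F')\le-\alpha\ \text{ for all far }F.\nonumber
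\end{align}
One draw of $F'$ and two runs of the procedure give an unbiased estimate of this expectation, with values in $[-1,1]$. There are $2^{O(N\log N)}$ formulas. By Hoeffding's inequality and a union bound, some fixed choice of $O(\alpha^{-2}N\log N)$ formulas $F'$ and random bits gives an average within $\alpha/3$ of the expectation for every $F$.

Build these choices and the parameters into a circuit that accepts when the average exceeds $-\alpha/2$. It accepts satisfiable formulas and rejects far ones. Its size is $O((NT_n)^{C_1})$, where the exponent $C_1$ does not depend on the procedure. With $\delta_1=\delta_0/(2C_1)$, the size is below $2^{\delta_0N}$ for all large $N$. This proves (a).

For (b), the lower bound is (a) with $L_n=\sqrt n$, since $\psi_n(\sqrt n)=1$ and $\cQ(\sqrt n)\subset\cM$. The upper bound is Theorem~\ref{thm:starts} with $R=\lfloor\sqrt{T_n}\rfloor$, since $n^{-1/28}\le(\log T_n)^{-2\lambda}$ in the stated range.
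\end{proof}

A weaker hypothesis still separates polynomial time from Theorem~\ref{thm:ls}.

\begin{theorem}\label{thm:np}
Assume $\mathrm{NP}\ne\mathrm{RP}$, and fix $\zeta>0$ and $\alpha\in(0,1/2)$. No polynomial time procedure decides the sign with advantage $\alpha$ at margin $n^{-1/6-\zeta}$ on $\cQ(L_0)$, or at margin $n^{-\zeta}$ on $\cQ(\sqrt n)$.
\end{theorem}
\begin{proof}
Suppose that there is such a procedure, and take $\alpha$ rational without loss of generality. Let $F$ be a 3-CNF formula with at most $N$ variables and $N$ clauses. We fix its variables one at a time, by adding unit clauses. At each step, let $\Phi_+$ and $\Phi_-$ be the conversions of the current formula with the next variable set to true and to false. They have at most $p=4N+J$ variables and clauses. If exactly one is satisfiable, every assignment violates at least a fraction $1/p$ of the clauses of the other.

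Take $\tau=(3p)^{-\lceil\lambda\rceil}$ and $n=p^k$. If the constant $k$ is large enough, Lemma~\ref{lem:sim} applies for large $N$ and gives margin at least $n^{-\zeta}\psi_n(L)$. This is at least the stated margin for both $L=L_0$ and $L=\sqrt n$. A majority of $O(N/\alpha^2)$ runs then selects the satisfiable formula, except with probability $2^{-N}$. If both are satisfiable, either choice will do.

Thus, if $F$ is satisfiable, we reach a satisfying assignment with probability at least $1-N2^{-N}$. We accept only after checking the assignment. This puts 3-SAT in RP.
\end{proof}

Finally we return to the risk studied by \cite{yh},
\begin{align}
\mathcal R_n(P)=\frac1n\sum_{i=1}^n\E\left[\hat g''\left(\int X_i\hat\beta\right)-g''\left(\int X_i\beta^0\right)\right]^2.\nonumber
\end{align}
On $\cQ(L)$, the estimate $\hat g''\equiv0$ has risk exactly $1$.

\begin{corollary}\label{cor:risk}
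Assume non-uniform Gap-ETH, and let $L_n\ge L_0$. Let $\mathcal C_n$ consist of the models in $\cQ(L_n)$ with margin at least $\psi_n(L_n)(\log n)^{-2\lambda}/\log\log n$. Some estimator has $\sup_{\mathcal C_n}\mathcal R_n\to0$. Every estimator whose $n$ fitted curvatures are computed in polynomial time has $\limsup_n\sup_{\mathcal C_n}\mathcal R_n\ge1$.
\end{corollary}
\begin{proof}
For the first claim, take $\hat g''\equiv\pm1$ with the sign from Theorem~\ref{thm:ls}. That theorem applies because $\psi_n(L_n)\ge n^{-1/6}$.

For the second, let $\bar k$ be the average of the fitted curvatures, clipped to $[-1,1]$. Since $g''\equiv s$, we have $\mathcal R_n\ge\E(\bar k-s)^2\ge1-2s\E\bar k$. Report $+$ with probability $(1+\bar k)/2$, up to an error $o(1)$. This is correct with probability at least $1/2+(1-\mathcal R_n)/4-o(1)$. If the limit superior were below $1$, we would have a fixed advantage in polynomial time, contrary to Theorem~\ref{thm:main}(a).
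\end{proof}

\section{Conclusion}
Under non-uniform Gap-ETH, and for the budgets of Theorem~\ref{thm:main}(b), the sign of the curvature at margin $\Delta$ costs time $\exp\{\Theta(\Delta^{-1/(2\lambda)})\}$ on $\cM$. The exponent has a simple source. A random start locates the index to within $(\log T)^{-\lambda}$. The only observations that it can put on the wrong side are those near the optimum of the link, where the link varies by the square of that amount. The hard models show that no algorithm does better in the worst case. For monotone links there is no such optimum, and the cost disappears.

The results have three limitations. First, the hard designs are artificial and change with $n$, so they say nothing about Gaussian covariates or a particular data set. Second, our upper bound uses convex programs after each start, and does not show that local descent on the kernel criterion of \cite{yh} performs equally well. Third, the matching bounds allow the index densities to be as large as $\sqrt n$. For a fixed density bound we prove a polynomial gap, but we do not know whether the exponent $1/6$ is sharp. We have not tried to optimize the exponent $1/28$.

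\appendix
\section{Quoted Results}\label{app:tools}
\textbf{Entropy} \citep{kt}. For a fixed $k\ge1$, consider functions on $[-1,1]$ whose derivatives of order below $k$ are uniformly bounded, and whose $(k-1)$th derivatives have a common Lipschitz constant. Any set of such functions contains an $\varepsilon$-net of itself, in the supremum norm, with logarithmic size $O(\varepsilon^{-1/k})$. The unit ball of $\R^p$ contains an $\varepsilon$-net of size at most $(3/\varepsilon)^p$.

\medskip\noindent\textbf{Sampling} \citep{lv}. Let a convex body in $\R^p$ have a membership test, lie in the unit ball, and contain the ball of radius $r$ about the origin. Its uniform distribution can be sampled to within total variation $\varepsilon$ in time polynomial in $p$, $1/r$ and $\log(1/\varepsilon)$. The bodies $\cK_k$ satisfy these conditions with $r=p^{-\lambda}$, because $\|X_i\|\le1$.

\medskip\noindent\textbf{Convex programming} \citep{gls}. A convex piecewise linear function can be minimized to within $\varepsilon$, in time polynomial in the input length and $\log(1/\varepsilon)$, over the product of a ball and a polytope with nonempty interior.

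\section{Lemmas for Theorem~\ref{thm:starts}}
\begin{lemma}\label{lem:pilot}
From $n-n'$ observations one can compute, in polynomial time, a function $\hat m$ with values in $[-1,1]$ such that $\E\|\hat m-m\|_P^2\le Cn^{-1/6}$ uniformly over $\cM$.
\end{lemma}
\begin{proof}
We first show that for each $t\in[-1,1]$ there is a polynomial $Q_t$ of degree at most two, with coefficient vector of norm at most $3$, such that
\begin{align}
(g(u)-t)\,Q_t(u)\ge(g(u)-t)^2\qquad\text{for }|u|\le1.\label{poly}
\end{align}
By symmetry, let $g$ be convex. If $g\ge t$ throughout, take $Q_t=2$. Otherwise $\{g<t\}$ is an interval with endpoints $l<r$. If $g(l)=g(r)=t$, the interpolation remainder formula gives $g(u)-t=\frac12g''(u')(u-l)(u-r)$ for some $u'\in[-1,1]$, and we take $Q_t=(u-l)(u-r)$. If only $g(r)=t$, take $Q_t=u-r$, and if only $g(l)=t$, take $Q_t=l-u$. These two choices work because $g$ is $1$-Lipschitz. If neither equality holds, take $Q_t=-2$.

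Let $x$ and $b$ hold the first $q$ coefficients of $X$ and $\beta^0$, so that $|m-g(\ip{x}{b})|\le n^{-1/6}$. Let $\Psi=(1,x,x\otimes x)$. Then $\|\Psi\|^2\le3$, and $Q_t(\ip{x}{b})$ is the inner product of $\Psi$ with a vector of norm at most $3$.

Divide $[-1,1]$ into $H=\lceil n^{1/6}\rceil$ equal bins with midpoints $t_k$. For a function $f$ of $x$ with values in $[-1,1]$, let $A_k$ be the event that $f$ lies in bin $k$, and put $\mu_k=\E[(m-f)1_{A_k}\Psi]$. On $A_k$ we have $m-f=g(\ip{x}{b})-t_k+O(n^{-1/6})$. Applying (\ref{poly}) in each bin gives
\begin{align}
\|m-f\|_P^2\le3\sum_k\|\mu_k\|+Cn^{-1/6}\le3\Big(H\sum_k\|\mu_k\|^2\Big)^{1/2}+Cn^{-1/6}.\label{calib}
\end{align}

Form $B=\lfloor\sqrt{n/2}\rfloor$ disjoint batches of $B$ observations, and set $f_1=0$. At round $j$, define $A_k$ and $\mu_k$ from $f_j$, and let $\hat\mu_k$ be the mean of $(Y-f_j)1_{A_k}\Psi$ over batch $j$. Given the earlier batches, $\hat\mu_k$ is unbiased. Since the $A_k$ are disjoint, $\sum_k\E\|\hat\mu_k-\mu_k\|^2\le15/B$. Let $f_{j+1}$ be $f_j+\frac13\sum_k1_{A_k}\ip{\hat\mu_k}{\Psi}$, clipped to $[-1,1]$. Clipping cannot increase the error, so
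\begin{align}
\|m-f_{j+1}\|_P^2\le\|m-f_j\|_P^2-\frac23\sum_k\ip{\hat\mu_k}{\mu_k}+\frac13\sum_k\|\hat\mu_k\|^2.\nonumber
\end{align}
The conditional expectation of the right side is at most $\|m-f_j\|_P^2-\frac13\sum_k\|\mu_k\|^2+5/B$. Since $\|m-f_1\|_P\le1$, the average over the $B$ rounds of $\E\sum_k\|\mu_k\|^2$ is at most $18/B$.

Let $\hat m=B^{-1}\sum_{j\le B}f_j$. By (\ref{calib}) and Jensen's inequality,
\begin{align}
\E\|\hat m-m\|_P^2\le3(18H/B)^{1/2}+Cn^{-1/6}\le Cn^{-1/6}.\nonumber
\end{align}
The recursion evaluates $\hat m$ at any point in polynomial time.
\end{proof}

\begin{lemma}\label{lem:local}
Let $P\in\cM$, and suppose that $\|\hat m-m\|_n^2\le n^{-1/7}$. Suppose also that a start satisfies (\ref{close}) with $\delta\le1$, and put $\gamma_0=\max(\delta^2,n^{-1/28})$. Then one of the candidates $f$ from this start has $\|f-m\|_n\le C\gamma_0$. If $g$ is monotone, this holds for any start with $\gamma_0=n^{-1/28}$.
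\end{lemma}
\begin{proof}
By symmetry, let $g$ be convex. Extend it to $\R$ with slope $-1$ below $-1$ and slope $+1$ above $1$. If $g$ is monotone on $[-1,1]$, let $u^*$ be an endpoint that minimizes it, and take all the $s_i$ equal, so that $s_i(u_i-u^*)\ge0$. Otherwise let $u^*$ be an interior minimizer, and threshold the $\tilde u_i$ at $u^*$.

Take $G=\lfloor1/\gamma_0\rfloor$, so that $\gamma_0\le\gamma\le2\gamma_0$, and take $k_0=\lceil g(u^*)/\gamma\rceil$. Write $m_i=m(X_i)$. If $s_i(u_i-u^*)<0$, we are in the interior case and $|u_i-u^*|\le\delta$. Since $g'(u^*)=0$, this implies
\begin{align}
m_i\le g(u^*)+\delta^2/2\le(k_0+1)\gamma.\label{wrong}
\end{align}
Call $i$ \emph{good} if $|\hat m(X_i)-m_i|\le\gamma$. Since $n^{-1/7}\le\gamma^4$, the fraction of indices that are not good is at most $\gamma^2$. For good $i$,
\begin{align}
(k_i-2)\gamma<m_i\le(k_i+1)\gamma.\label{level}
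\end{align}

We now exhibit a feasible point with a small objective. Let $b$ be the first $q$ coefficients of $\beta^0$, and let $[l_k,r_k]=\{g\le k\gamma\}$. These intervals lie in $[-6,6]$, because $k\gamma\le4$. Their increments are nonincreasing because $g$ is convex, and at least $\gamma$ because $g$ is $1$-Lipschitz.

Every good $i$ has $u_i\in W_i$. If $k_i\le k_0+2$, this follows from (\ref{level}). If $k_i\ge k_0+3$, then $m_i>(k_0+1)\gamma$. By (\ref{wrong}) the side $s_i$ is correct, and (\ref{level}) again gives $u_i\in W_i$. So $d_i\le q^{-\lambda}\le\gamma^2$ for good $i$, while $d_i\le7$ for every $i$ and every feasible point. The computed solution therefore has average distance at most $8\gamma^2+1/n\le9\gamma^2$.

From now on, $W_i$ and $d_i$ refer to the computed solution, and $f$ is its candidate. Let $i$ be good. If $k_i\ge k_0+3$, both $m_i$ and the values of $\hat g$ on $W_i$ lie in $[(k_i-2)\gamma,(k_i+1)\gamma]$. If $k_i\le k_0+2$, they lie in $[(k_0-1)\gamma,(k_0+3)\gamma]$. As $\hat g$ is $1$-Lipschitz, $|f(X_i)-m_i|\le4\gamma+d_i$ in both cases. For the remaining indices, $|f(X_i)-m_i|\le9$. Using $d_i^2\le7d_i$, we obtain
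\begin{align}
\|f-m\|_n^2\le32\gamma^2+14\cdot9\gamma^2+81\gamma^2\le C\gamma_0^2.\nonumber
\end{align}
\end{proof}

\end{document}
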